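\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathbf h}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{All \(s\)-Joins of Stepsize Schedules:\\
An Exact Interval Criterion for Gradient Descent}
\author{Claude}
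\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao proved that the balanced constant schedule is \(s\)-composable in the
sense of Grimmer, Shu, and Wang, who had shown that two \(s\)-composable
schedules can be joined by one suitable step. We show that these results are
two cases of a single classification. Consider a rule that joins any number of
schedules by connecting steps whose excess over one scales with the weights of
the schedules. Such a rule preserves \(s\)-composability if and only if an
explicit sum--product ratio is at least one on every interval of indices and
equals one on the full interval. Sufficiency is proved by deforming a quadratic
polynomial, and necessity by a convex function whose gradient turns before each
selected connecting step. For every horizon \(n\) we obtain a family of
\(s\)-composable schedules of the largest possible dimension, \(n-1\). It
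contains all basic schedules and has the constant schedule in its relative
interior. We also characterize the schedules that are \(s\)-composable in every
cyclic order, extend the sharp terminal inequality to strongly convex
objectives, and exhibit an \(s\)-composable schedule whose reversal is not
\(s\)-composable.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Performance estimation \cite{DT14,THG17} has made it possible to analyze
gradient descent with exact constants. For constant steps, the worst objective
gap and gradient norm are determined in \cite{Kim24,RGP24}. For nonconstant
steps, the silver schedule \cite{AP25} accelerates the method, and its exponent
is optimal among predetermined deterministic schedules \cite{YL26,JH26}.

The best known schedules are built from the \(s\)-composable schedules of
Grimmer, Shu, and Wang \cite{GSW25}, or from the parallel primitive schedules
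of Zhang and Jiang \cite{ZJ26}. Two general constructions are available. The
\emph{binary join} \cite[Theorem~3]{GSW25} places one step between two
\(s\)-composable schedules. The schedules it generates from the empty schedule
are called basic, and the best of them are identified in \cite{LCJW26}. The
second construction is Zhao's theorem \cite{Zhao26}, which answered a question
in \cite{GSW25}: \(n\) equal steps \(h>1\) with \((1+nh)(h-1)^n=1\) form an
\(s\)-composable schedule. Together these constructions give finitely many
schedules of each length.

A constant schedule can be read as \(n+1\) empty schedules joined by \(n\)
steps. We therefore ask which ways of joining \(n+1\) arbitrary
\(s\)-composable schedules are valid. Call one plus the sum of its steps the
\emph{weight} of a schedule. For positive numbers \(w_0,\ldots,w_n\) and
\(r_0,\ldots,r_{n-1}\), and for \(0\leq a\leq b\leq n\), set
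\begin{equation}
 R_{ab}=\sum_{i=a}^{b}w_i+\sum_{i=a}^{b-1}r_i,
 \qquad
 \beta_{ab}=R_{ab}\,\frac{r_a\cdots r_{b-1}}{w_a\cdots w_b}.
 \label{eq:beta}
\end{equation}

\begin{theorem}[Main result, informal]
Inserting the steps \(1+\lambda r_0,\ldots,1+\lambda r_{n-1}\) between
\(s\)-composable schedules of weights \(\lambda w_0,\ldots,\lambda w_n\) always
produces an \(s\)-composable schedule if and only if
\begin{equation}
 \beta_{0n}=1
 \qquad\text{and}\qquad
 \beta_{ab}\geq1\quad(0\leq a<b\leq n).
 \label{eq:admissible}
\end{equation}
\end{theorem}

The case \(n=1\) is the binary join. When every piece is empty, the theorem
shows that steps \(h_0,\ldots,h_{n-1}>1\) are \(s\)-composable whenever
\begin{equation}
 \Bigl(1+\sum_{i=a}^{b-1}h_i\Bigr)\prod_{i=a}^{b-1}(h_i-1)\geq1
 \quad(0\leq a<b\leq n),
 \quad\text{with equality for }(a,b)=(0,n).
 \label{eq:criterion}
\end{equation}
Zhao's theorem is the further special case of equal steps. Even that case now
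says more. For example, the constant schedule \((3/2,3/2)\) becomes a rule:
any three \(s\)-composable schedules of weight \(\lambda\), separated by two
steps \(1+\lambda/2\), form one of weight \(4\lambda\).

\paragraph{Proof idea.}
An \(s\)-composable schedule of weight \(w\) obeys the same distance inequality
as a proximal step with parameter \(w\). To the end of each piece we attach a
time \(t_i\), a height \(W_i\), and a linear functional \(\cL_i\) on quadratic
polynomials in a variable \(T\). The desired inequality becomes
\(\cL_n(T^2)\leq\cL_0(T^2)\). Consecutive functionals agree on one particular
parabola, and \eqref{eq:admissible} says that this parabola passes above all
later points \((t_k,W_k^2)\). We deform it into \(T^2\) while keeping it in
contact with these points. An inequality involving three indices controls the
deformation, so no multiplier has to be computed.

For the converse we use long pieces whose last step is close to \(2\). Such a
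step lets the gradient turn through a right angle with almost no change in
norm, after which the connecting step overshoots in an unused direction.

Comparing with both endpoints of a segment is the mechanism of the binary joins
in \cite{GSW25,ZJ26}, and certificates organized by intervals are central to
\cite{Zhao26}. Moving to new coordinates at selected steps, and turning the
gradient beforehand, are ideas from the lower bounds of Ma and Chen \cite{MC26}
and Ye and Liu \cite{YL26}. Here the turn takes a single step and is
asymptotically lossless.

\paragraph{Contributions.}
We prove:
\begin{enumerate}[(i)]
 \item a necessary and sufficient condition for joins of any number of pieces
       (Theorem~\ref{thm:main});
 \item \(s\)-composability of a full-dimensional family of balanced schedules,
       with no monotonicity assumption or upper bound on the steps
       (Corollary~\ref{cor:schedules});
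 \item an exact description of the schedules that are \(s\)-composable in every
       cyclic order, or in every order (Corollary~\ref{cor:orders});
 \item the failure of reversal symmetry beyond basic schedules
       (Proposition~\ref{prop:reverse}); and
 \item a strongly convex version of \eqref{eq:criterion} with a sharp terminal
       inequality (Theorem~\ref{thm:strong}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:reduction} defines joins and reduces sufficiency to one scalar
inequality, which is proved in Section~\ref{sec:certificate}.
Section~\ref{sec:necessity} establishes the converse, and
Section~\ref{sec:consequences} draws the consequences. The appendix verifies
the reversal example.

\section{Problem statement and reduction}
\label{sec:reduction}

We take the smoothness constant to be one. For an \(L\)-smooth objective,
apply the results to \(f/L\). A schedule \(\h\in\R_{++}^N\), \(N\geq0\),
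generates the iterates \(x_{j+1}=x_j-h_j\nabla f(x_j)\). Its weight is
\(R=1+\sum_jh_j\), and it is \emph{balanced} if \(R\prod_j(h_j-1)=1\).

\begin{definition}[\(s\)-composability \cite{GSW25}]
A schedule of weight \(R\) is \(s\)-composable, with rate \(\eta=1/R\), if it
is balanced and
\begin{equation}
 R(R-1)\norm{\nabla f(x_N)}^2+\norm{x_N-x_\star}^2
 +2(R-1)\bigl(f(x_N)-f(x_\star)\bigr)\leq\norm{x_0-x_\star}^2
 \label{eq:s}
\end{equation}
for every dimension \(d\), every \(1\)-smooth convex \(f:\R^d\to\R\), every
minimizer \(x_\star\), and every \(x_0\).
\end{definition}

Inequality \eqref{eq:s} is the one in \cite{GSW25,Zhao26} multiplied by
\(2/\eta^2\). The empty schedule is \(s\)-composable with weight one.

\begin{definition}[Joins]
Let \(n\geq1\), \(w\in\R_{++}^{n+1}\), and \(r\in\R_{++}^n\). The pair
\((w,r)\) is an \emph{\(s\)-join} if, for every \(\lambda>0\) and all
\(s\)-composable schedules \(\h^{(i)}\) of weights \(\lambda w_i\), the schedule
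\begin{equation}
 \bigl[\h^{(0)},\,1+\lambda r_0,\,\h^{(1)},\ldots,
       1+\lambda r_{n-1},\,\h^{(n)}\bigr]
 \label{eq:concat}
\end{equation}
is \(s\)-composable. The pair is \emph{admissible} if it satisfies
\eqref{eq:admissible}.
\end{definition}

The schedule \eqref{eq:concat} has weight \(\lambda R_{0n}\). Since its pieces
are balanced, it is balanced exactly when \(\beta_{0n}=1\). Note that
\(\beta_{aa}=1\), and that scaling \((w,r)\) leaves every \(\beta_{ab}\)
unchanged.

\subsection{Proximal coordinates}

A function \(f\) is convex and \(1\)-smooth if and only if it is the Moreau
envelope
\[
 f(x)=\min_y\Bigl\{\varphi(y)+\tfrac12\norm{x-y}^2\Bigr\}
\]
of a closed proper convex function \(\varphi\) \cite{Moreau65}. The two
functions have the same minimizers and minimum value. Moreover,
\(g=\nabla f(x)\) if and only if \(g\in\partial\varphi(y)\) at the
\emph{proximal point} \(y=x-g\), and then
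\(f(x)=\varphi(y)+\frac12\norm g^2\). This is the correspondence with the
relaxed proximal point method discussed in \cite{WMYZ24,Zhao26}.

The next lemma removes the special role of the minimizer. It is a version of
\cite[Proposition~6]{GSW25}, and we give a direct proof.

\begin{lemma}[Arbitrary comparison points]
\label{lem:free}
Write \(g=\nabla f(x_N)\), \(y=x_N-g\), and
\(D(z)=\varphi(z)-\varphi(y)-\ip g{z-y}\geq0\). A balanced schedule of weight
\(R\) is \(s\)-composable if and only if
\begin{equation}
 \norm{y-z}^2+2R\bigl(\varphi(y)-\varphi(z)\bigr)+R^2\norm g^2+2D(z)
 \leq\norm{x_0-z}^2
 \label{eq:free}
\end{equation}
for every closed proper convex \(\varphi\), every \(x_0\), and every
\(z\in\operatorname{dom}\varphi\). In that case, taking \(z=y\) gives
\begin{equation}
 R\norm g\leq\norm{x_0-y}.
 \label{eq:test}
\end{equation}
\end{lemma}

\begin{proof}
Substituting \(x_N=y+g\) and \(f(x_N)=\varphi(y)+\frac12\norm g^2\) shows that
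\eqref{eq:s} is \eqref{eq:free} with \(z=x_\star\). This proves one direction.

Conversely, suppose the schedule is \(s\)-composable and fix \(z\). On
\(\R^d\times\R\) define
\[
 \widetilde\varphi(y',s)=\max\{\varphi(y')+s,\ \varphi(z)+s_\star\}.
\]
Append the coordinate \(-1-\sum_{i<j}h_i\) to the proximal point of \(x_j\).
If \(s_\star\) is sufficiently negative, the first term attains the maximum at
these finitely many points, so \((\nabla f(x_j),1)\) is a subgradient there.
Hence gradient descent on the envelope of \(\widetilde\varphi\), started at
\((x_0,0)\), ends with proximal point \((y,-R)\) and gradient \((g,1)\). The
point \((z,s_\star)\) minimizes \(\widetilde\varphi\), so \eqref{eq:free} holds
for the lifted data. The new coordinate does not change \(D\). It adds
\((R+s_\star)^2-2R(R+s_\star)+R^2=s_\star^2\) to the left side and
\(s_\star^2\) to the right side. Cancelling these proves \eqref{eq:free}.
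\end{proof}

\subsection{Reduction to the ends of the pieces}

Consider \eqref{eq:concat} with \(s\)-composable pieces, and absorb \(\lambda\)
into \((w,r)\). Let \(x^{(i)}\) be the iterate at which piece \(i\) starts. Let
\(y_i\) and \(g_i\) be the proximal point and gradient at which it ends, so
that \(x^{(i+1)}=y_i-r_ig_i\). Put \(R=R_{0n}\) and
\[
 t_i=R_{0i},\qquad \varphi_i=\varphi(y_i),\qquad G_i=\norm{g_i}^2,\qquad
 D_i(z)=\varphi(z)-\varphi_i-\ip{g_i}{z-y_i}.
\]
Define real numbers \(Y_0,\ldots,Y_n\) by
\begin{equation}
 \begin{aligned}
 Y_0+2w_0\varphi_0+w_0^2G_0&=0,\\
 Y_{i+1}+2w_{i+1}\varphi_{i+1}+w_{i+1}^2G_{i+1}&=Y_i-2r_i\varphi_i+r_i^2G_i.
 \end{aligned}
 \label{eq:Y}
\end{equation}

\begin{lemma}[Reduction to a scalar inequality]
\label{lem:reduction}
For \(0\leq a<b\leq n\) and \(0\leq k\leq n\),
\begin{equation}
 \norm{y_b-y_k}^2-\norm{y_a-y_k}^2\leq Y_b-Y_a+2(t_b-t_a)\varphi_k.
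 \label{eq:distance}
\end{equation}
If \(\beta_{0n}=1\) and every trajectory satisfies
\begin{equation}
 Y_n+2R\varphi_n+R^2G_n\leq0,
 \label{eq:target}
\end{equation}
then the concatenated schedule is \(s\)-composable.
\end{lemma}

\begin{proof}
Let \(\Psi_i(z)=\norm{y_i-z}^2-Y_i-2t_i\varphi(z)\). Inequality \eqref{eq:free}
for piece \(0\) gives \(\Psi_0(z)\leq\|x^{(0)}-z\|^2\). Expanding a square gives
\[
 \|x^{(i+1)}-z\|^2
 =\norm{y_i-z}^2+2r_i\bigl(\varphi(z)-\varphi_i-D_i(z)\bigr)+r_i^2G_i.
\]
Combine this with \eqref{eq:free} for piece \(i+1\), and use \eqref{eq:Y} and
\(t_{i+1}-t_i=r_i+w_{i+1}\). The result is
\begin{equation}
 \Psi_i(z)-\Psi_{i+1}(z)\geq2r_iD_i(z)+2D_{i+1}(z)\geq0.
 \label{eq:Psi}
\end{equation}
The first inequality is an equality when piece \(i+1\) is empty. Now
\eqref{eq:distance} is the statement \(\Psi_b(y_k)\leq\Psi_a(y_k)\). We also
obtain \(\Psi_n(z)+2D_n(z)\leq\|x^{(0)}-z\|^2\). Under \eqref{eq:target}, this
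implies \eqref{eq:free} for the whole schedule, and Lemma~\ref{lem:free}
applies.
\end{proof}

\section{The polynomial certificate}
\label{sec:certificate}

In this section \(y_i\) are arbitrary vectors and \(\varphi_i,G_i,Y_i\) are
arbitrary real numbers satisfying \eqref{eq:Y} and \eqref{eq:distance}. We show
that admissibility implies \eqref{eq:target}.

\subsection{Functionals and heights}

For a polynomial \(P(T)\) of degree at most two, define
\[
 \cL_i(P)=P(t_i)\,G_i+P'(t_i)\,\varphi_i+\tfrac12P''\,Y_i.
\]
Introduce the heights and lines
\[
 W_k=\frac{w_0\cdots w_k}{r_0\cdots r_{k-1}},
 \qquad \ell_0(T)=T,
 \qquad \ell_{i+1}(T)=\frac{W_i}{r_i}\,(T-t_i-r_i).
\]
Since \(t_0=w_0\) and \(t_k-t_i-r_i=R_{i+1,k}\) for \(k>i\), we have
\begin{equation}
 \ell_{i+1}(t_i)=-W_i,
 \qquad
 \ell_i(t_k)=\beta_{ik}W_k\quad(i\leq k),
 \label{eq:lines}
\end{equation}
and \eqref{eq:Y} is equivalent to
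\begin{equation}
 \cL_0(T^2)=0,
 \qquad
 \cL_{i+1}(\ell_{i+1}^2)=\cL_i(\ell_{i+1}^2).
 \label{eq:conserved}
\end{equation}
The left side of \eqref{eq:target} is \(\cL_n(T^2)\).

\subsection{A three-point inequality}

Fix an index \(a\). For \(b>a\), define
\[
 A_b=\frac{Y_b-Y_a+2(t_b-t_a)\varphi_a}{(t_b-t_a)^2},
 \qquad
 B_b=\frac{Y_a-Y_b-2(t_b-t_a)\varphi_b}{(t_b-t_a)^2},
\]
and the polynomials
\[
 U_b(T)=\frac{(T-t_b)^2}{(t_b-t_a)^2},
 \qquad
 V_b(T)=1-\frac{(T-t_a)^2}{(t_b-t_a)^2}.
\]
Both polynomials equal one at \(t_a\) and zero at \(t_b\). Direct evaluation
gives
\begin{equation}
 (\cL_b-\cL_a)(U_b)=A_b-G_a,
 \qquad
 (\cL_b-\cL_a)(V_b)=B_b-G_a.
 \label{eq:costs}
\end{equation}

\begin{lemma}[Three-point inequality]
\label{lem:three}
If \(a<b\leq c\), then \(B_c\leq A_b\).
\end{lemma}

\begin{proof}
Let \(\tau=t_b-t_a\), \(\tau'=t_c-t_a\), \(u=(y_a-y_b)/\tau\), and
\(u'=(y_a-y_c)/\tau'\). Taking \(k=a\) in \eqref{eq:distance} gives
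\(\norm u^2\leq A_b\) and \(\norm{u'}^2\leq A_c\). Taking \(k=c\), and using
\(2(\varphi_a-\varphi_c)=\tau'(A_c+B_c)\), gives
\[
 \tau^2\norm u^2-2\tau\tau'\ip u{u'}\leq\tau^2A_b-\tau\tau'(A_c+B_c).
\]
Since \(\tau\leq\tau'\),
\[
 A_c+B_c
 \leq2\ip u{u'}+\frac{\tau}{\tau'}\bigl(A_b-\norm u^2\bigr)
 \leq\norm{u'}^2+A_b
 \leq A_c+A_b.\qedhere
\]
\end{proof}

\subsection{Deforming a parabola}

\begin{proposition}[Comparison of the functionals]
\label{prop:compare}
Let \((w,r)\) be admissible and \(a\leq c\). Let \(P\) be a convex polynomial
of degree at most two such that \(P'(t_a)\geq0\) and \(P(t_k)\geq W_k^2\) for
\(a\leq k\leq c\), with equality at \(k=a\) and \(k=c\). Then
\(\cL_c(P)\leq\cL_a(P)\).
\end{proposition}

\begin{proof}
We use induction on \(c-a\), the case \(c=a\) being trivial. A \emph{state} is
a pair \((b,Q)\), with \(a<b\leq c\) and \(\deg Q\leq2\), such that
\begin{enumerate}[(S1)]
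 \item \(Q(t_k)\geq W_k^2\) for \(b\leq k\leq c\), with equality at \(k=b\);
 \item \(Q(t_a)\leq P(t_a)\) and \(Q'(t_a)\leq P'(t_a)\);
 \item \(Q'(t_b)\geq0\).
\end{enumerate}
By (S1) and (S2) alone, \(Q-P\) has nonpositive value and slope at \(t_a\) and
is nonnegative at \(t_c\). Hence
\begin{equation}
 Q''\geq P''\geq0.
 \label{eq:convex}
\end{equation}
The \emph{value} of a state is \(\Lambda=(\cL_b-\cL_a)(Q)\). By
\eqref{eq:lines} and admissibility, \((a+1,\ell_{a+1}^2)\) is a state with
\(Q(t_a)=P(t_a)\) and \(Q'(t_a)<0\). Its value is zero by
\eqref{eq:conserved}. We transform it into \((c,P)\).

\emph{Advancing.} If \(Q(t_{b'})=W_{b'}^2\) for some \(b<b'\leq c\), then
\((b',Q)\) is also a state, because \(Q\) is convex. The induction hypothesis
on \([b,b']\) gives \(\cL_{b'}(Q)\leq\cL_b(Q)\). Thus advancing from \(b\) to
\(b'\) does not increase \(\Lambda\). We advance whenever this is possible.

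\emph{First phase.} While \(Q'(t_a)<P'(t_a)\), replace \(Q\) by
\(Q-\eps U_b\), with the largest \(\eps\geq0\) that preserves (S1) and (S2).
This move lowers \(Q(t_a)\) by \(\eps\) and raises \(Q'(t_a)\) by
\(2\eps/(t_b-t_a)\), so \(\eps\) is finite. It does not change \(Q(t_b)\) or
\(Q'(t_b)\), so (S3) persists. After the move, either \(Q'(t_a)=P'(t_a)\) or we
can advance. The phase therefore ends after finitely many moves. By
\eqref{eq:costs}, each move adds \(-\eps(A_b-G_a)\) to \(\Lambda\).

\emph{Second phase.} While \(Q(t_a)<P(t_a)\), replace \(Q\) by \(Q+\eps V_b\),
again with the largest \(\eps\geq0\) that preserves (S1) and (S2). This raises
\(Q(t_a)\) by \(\eps\) and does not change \(Q(t_b)\) or \(Q'(t_a)\). Condition
(S3) follows from \eqref{eq:convex} and \(Q'(t_a)=P'(t_a)\geq0\). After the
move, either \(Q(t_a)=P(t_a)\) or we can advance, so this phase is also finite.
Each move adds \(\eps(B_b-G_a)\) to \(\Lambda\).

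At the end, \(Q-P=\kappa(T-t_a)^2\) with \(\kappa\geq0\). Since
\(Q(t_b)=W_b^2\leq P(t_b)\), we have \(Q=P\), and we advance to \((c,P)\). The
number \(Q(t_a)\) has returned to its initial value, so the \(\eps\)'s of the
two phases have the same sum. The terms in \(G_a\) cancel, leaving
\[
 (\cL_c-\cL_a)(P)
 \leq\sum_{\text{second phase}}\eps B_b-\sum_{\text{first phase}}\eps A_b.
\]
The index \(b\) never decreases. By Lemma~\ref{lem:three}, every \(B_b\) in the
first sum is at most every \(A_b\) in the second. The two sums have equal total
weight, so the right side is nonpositive.
\end{proof}

\begin{theorem}[Sufficiency]
\label{thm:sufficient}
Every admissible pair is an \(s\)-join.
\end{theorem}

\begin{proof}
By \eqref{eq:lines}, \(t_k=\beta_{0k}W_k\geq W_k\), with equality for \(k=0\)
and \(k=n\). Proposition~\ref{prop:compare} with \(P=T^2\) gives
\(\cL_n(T^2)\leq\cL_0(T^2)=0\). This is \eqref{eq:target}, so
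Lemma~\ref{lem:reduction} applies.
\end{proof}

\begin{remark}
\label{rem:indefinite}
In passing from \eqref{eq:Y} and \eqref{eq:distance} to \eqref{eq:target}, we
used positivity of the inner product only once, as \(\norm{u-u'}^2\geq0\) in
Lemma~\ref{lem:three}. The implication therefore holds for any symmetric
bilinear form whose quadratic form is nonnegative on these differences.
\end{remark}

\section{Necessity of every interval inequality}
\label{sec:necessity}

To test a join we need pieces of prescribed weights and a hard function for
their concatenation.

\subsection{Pieces of every large weight}

\begin{lemma}
\label{lem:weights}
Every sufficiently large real number \(R\) is the weight of an
\(s\)-composable schedule whose last step is \(1+(R-1)/(R+1)\).
\end{lemma}

\begin{proof}
Let \(\Omega\) be the set of weights of \(s\)-composable schedules. We use
Theorem~\ref{thm:sufficient} three times.

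For \(R\) slightly larger than \(4\), the roots \(r_0,r_1\) of
\(X^2-(R-3)X+1/R\) are real and close to \(1/2\). With \(w=(1,1,1)\), we have
\(R_{02}=R\) and \(\beta_{02}=1\), while \(\beta_{01}\) and \(\beta_{12}\) are
close to \(5/4\). Joining empty schedules shows that \(\Omega\) contains an
interval of positive length.

The pair \(((1,1),\sqrt2-1)\) is admissible, so
\((1+\sqrt2)\Omega\subseteq\Omega\). Hence \([M,M+2]\subseteq\Omega\) for some
\(M\geq4\).

For \(R>M+2\), put \(\nu=(R-1)/(R+1)\) and \(R'=R-1-\nu\). Then \(M<R'<R-1\)
and \(R\nu=R'\), so \(((R',1),\nu)\) is admissible. By induction on
\(\lceil R\rceil\), there is an \(s\)-composable schedule of weight \(R'\).
Appending the step \(1+\nu\) gives the required schedule.
\end{proof}

\subsection{A gradient that turns in one step}

\begin{lemma}
\label{lem:turn}
Let \(v_0,\ldots,v_m\) and \(\rho_0,\ldots,\rho_{m-1}\) be positive, with total
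sum \(R\). Suppose that for every large \(\lambda\) there is an
\(s\)-composable schedule
\[
 \bigl[\mathbf k^{(0)},\,1+\lambda\rho_0,\,\mathbf k^{(1)},\ldots,
       1+\lambda\rho_{m-1},\,\mathbf k^{(m)}\bigr]
\]
in which \(\mathbf k^{(j)}\) has weight \(\lambda v_j\) and last step
\(1+\nu_j\), where \(\nu_j\to1\) as \(\lambda\to\infty\). Then
\(R\rho_0\cdots\rho_{m-1}\leq v_0\cdots v_m\).
\end{lemma}

\begin{proof}
Take orthonormal vectors \(e,e_0,\ldots,e_{m+1}\), and fix
\(\eps_0>\cdots>\eps_m>0\) independently of \(\lambda\). Put \(\gamma_0=1\),
\(\gamma_{j+1}=\gamma_j\rho_j/v_{j+1}\), and
\[
 p_j=\gamma_je_j+\eps_je,
 \qquad
 p_j'=-\sqrt{\nu_j}\,\gamma_je_{j+1}+\eps_je.
\]
Stage \(j\) consists of the iterates from the start to the end of
\(\mathbf k^{(j)}\), both included. Start at \(x_0=\lambda v_0e_0\). Prescribe
the gradient \(p_j'\) at the last iterate of stage \(j\), and \(p_j\) at its
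other iterates. This determines all iterates and proximal points. Let \(z_j\)
be the last proximal point of stage \(j\). We show that a convex function
realizes these data when \(\lambda\) is large.

\emph{The limiting trajectory.} Define \(\zeta_0=-v_0\eps_0\) and
\(\zeta_{j+1}=\zeta_j-\rho_j\eps_j-v_{j+1}\eps_{j+1}\). The steps inside stage
\(j\) subtract \((\lambda v_j-1)p_j\) in total, and the next connecting step
subtracts \((1+\lambda\rho_j)p_j'\). By induction, the first and last iterates
of stage \(j\), divided by \(\lambda\), converge to \(\zeta_je+v_jp_j\) and
\(\zeta_je\). Thus the proximal points of that stage, divided by \(\lambda\),
lie uniformly within \(o(1)\) of the segment
\[
 \Sigma_j=\{\zeta_je+sp_j:0\leq s\leq v_j\}.
\]
On \(\Sigma_j\), the \(e\)-coordinate ranges over
\(I_j=[\zeta_j,\zeta_j+v_j\eps_j]\), and \(I_{j+1}\) lies strictly to the left
of \(I_j\). Choose constants \(c_j\) so that each line
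\(\alpha_j(\zeta)=\eps_j\zeta+c_j\) meets \(\alpha_{j+1}\) strictly between
\(I_{j+1}\) and \(I_j\). Because the slopes decrease,
\begin{equation}
 \alpha_j>\alpha_k\quad\text{on }I_j\qquad(k\neq j).
 \label{eq:separation}
\end{equation}

\emph{The function.} Let \(\varphi\) be the maximum of the affine functions
\[
 F_j(y)=\ip{p_j}y+\lambda c_j,
 \qquad
 \widehat F_j(y)=F_j(z_j)+\ip{p_j'}{y-z_j}
 \qquad(0\leq j\leq m).
\]
We have \(F_j=\widehat F_j\) at \(z_j\). Every other proximal point of stage
\(j\) has the form \(y=z_j+p_j'+(\nu_j+s)p_j\) with \(s\geq0\), and there
\[
 F_j(y)-\widehat F_j(y)
 =\ip{p_j-p_j'}{p_j'+(\nu_j+s)p_j}=s\gamma_j^2\geq0.
\]
To compare different stages, note that, uniformly on bounded sets,
\[
 \frac{F_k(\lambda y)}\lambda=\alpha_k(\ip ey)+\gamma_k\ip{e_k}y,
 \qquad
 \frac{\widehat F_k(\lambda y)}\lambda\longrightarrow
 \alpha_k(\ip ey)-\gamma_k\ip{e_{k+1}}y.
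\]
On \(\Sigma_j\), both expressions on the right are at most \(\alpha_k(\ip ey)\)
when \(k\neq j\), while the first is at least \(\alpha_j(\ip ey)\) when
\(k=j\). By \eqref{eq:separation} and compactness, for large \(\lambda\) the
function \(F_j\) exceeds all \(F_k\) and \(\widehat F_k\) with \(k\neq j\) at
the proximal points of stage \(j\). Every prescribed gradient is therefore a
subgradient of \(\varphi\) at its proximal point. So the prescribed sequence is
gradient descent on the envelope of \(\varphi\).

\emph{The limit.} The schedule has weight \(\lambda R\), and \eqref{eq:test}
gives \(\lambda R\norm{p_m'}\leq\norm{x_0-z_m}\). Letting \(\lambda\to\infty\)
yields \(R^2\gamma_m^2\leq v_0^2+\zeta_m^2\). Now let \(\eps_0\to0\), so that
\(\zeta_m\to0\). We obtain \(R\gamma_m\leq v_0\), which is the assertion.
\end{proof}

\begin{theorem}[Classification of \(s\)-joins]
\label{thm:main}
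For every \(n\geq1\), a pair \((w,r)\in\R_{++}^{n+1}\times\R_{++}^n\) is an
\(s\)-join if and only if it is admissible.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:sufficient}. Let \((w,r)\) be an \(s\)-join.
For large \(\lambda\), use the pieces from Lemma~\ref{lem:weights} in
\eqref{eq:concat}. The result is \(s\)-composable, hence balanced, so
\(\beta_{0n}=1\). Given \(a<b\), regard pieces \(a,\ldots,b\) and the steps
between them as a single piece, of weight \(\lambda R_{ab}\).
Lemma~\ref{lem:turn} gives
\[
 R_{0n}\prod_{i\notin[a,b-1]}r_i\leq R_{ab}\prod_{i\notin[a,b]}w_i,
\]
which says that \(\beta_{0n}\leq\beta_{ab}\).
\end{proof}

\section{Consequences and extensions}
\label{sec:consequences}

\subsection{A full-dimensional family of schedules}

\begin{corollary}
\label{cor:schedules}
Every \(\h\in(1,\infty)^n\) satisfying \eqref{eq:criterion} is
\(s\)-composable. These schedules include all basic \(s\)-composable schedules
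of length \(n\), the balanced constant schedule with \(h>1\), and all balanced
schedules sufficiently close to the latter.
\end{corollary}

\begin{proof}
Condition \eqref{eq:criterion} is admissibility for \(w_i=1\) and
\(r_i=h_i-1\), so the first claim follows by joining empty schedules. The
binary join is invariant under scaling, so iterating it according to a fixed
bracketing is an \(s\)-join. Basic schedules therefore satisfy
\eqref{eq:criterion} by Theorem~\ref{thm:main}.

For the constant schedule, the function
\(k\mapsto\log(1+kh)+k\log(h-1)\) is strictly concave and vanishes at \(0\) and
\(n\). It is positive in between. Hence \eqref{eq:criterion} is strict on every
proper interval and remains valid for nearby balanced schedules.
\end{proof}

The balanced schedules in \((1,\infty)^n\) form a smooth hypersurface, so this
family has the largest possible dimension. The classification also shows that
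joins of more than two pieces cannot improve on the optimized basic
\(s\)-composable schedules of \cite{GSW25}.

\begin{corollary}[Best joins]
For fixed \(w\), the largest value of \(R_{0n}\) among all \(s\)-joins
\((w,r)\) is attained by an iterated binary join.
\end{corollary}

\begin{proof}
Use induction on \(n\). For \(n=1\) the join is unique, and its weight
\(\frac12\bigl(w_0+w_1+\sqrt{w_0^2+6w_0w_1+w_1^2}\bigr)\) increases in both
arguments. Let \(n\geq2\). The inequalities \(\beta_{i,i+1}\geq1\) keep each
\(r_i\) away from zero, and \(\beta_{0n}=1\) then bounds it above. So a
maximizer exists.

At a maximizer, \(\beta_{ab}=1\) for some \(a<b\) with \((a,b)\neq(0,n)\).
Otherwise we could slightly increase \(r_0+r_1\) and decrease \(r_0r_1\) while
keeping \(\beta_{0n}=1\), which would increase \(R_{0n}\). The restriction of
the pair to \([a,b]\) is thus admissible. So is the pair obtained by
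contracting \([a,b]\) to one weight \(R_{ab}\), since its ratios
\eqref{eq:beta} are among the original ones. Apply the induction hypothesis to
both pairs, and use the monotonicity of the binary join.
\end{proof}

\subsection{Reordering the steps}

A constant schedule is unchanged by reordering. We now find all schedules whose
\(s\)-composability survives reordering.

\begin{lemma}
\label{lem:prefix}
If \(\h\in\R_{++}^n\) is \(s\)-composable, then \(h_0<2\). If moreover all
steps are at most \(2\), then
\begin{equation}
 \Bigl(1+\sum_{i<k}h_i\Bigr)\prod_{i<k}|h_i-1|\geq1\qquad(1\leq k\leq n),
 \label{eq:prefix}
\end{equation}
and in particular \(h_0\geq\sqrt2\).
\end{lemma}

\begin{proof}
Let \(R\) be the weight. If \(h_0>1\), take \(\gamma=(h_0-1)/(R-h_0)\) and
\(\varphi(y)=\max\{y,-\gamma y\}\) on \(\R\). The gradient of the envelope is
the projection onto \([-\gamma,1]\). From \(x_0=1\) we reach
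\(x_1=-\gamma(R-h_0)\) and then \(x_n=-\gamma\), whose proximal point is zero.
By \eqref{eq:test}, \(R\gamma\leq1\), so \(h_0-1\leq(R-h_0)/R<1\).

Next take \(\varphi(y)=|y|\) and \(x_0=1+\sum_{i<k}h_i\), so that \(x_k=1\).
If all steps are at most \(2\), the later iterates stay in \([-1,1]\) and obey
\(x_{i+1}=(1-h_i)x_i\). Now \eqref{eq:test} reads
\(R\prod_{i\geq k}|h_i-1|\leq x_0\). By balance, this is \eqref{eq:prefix}. The
case \(k=1\) says \(|h_0^2-1|\geq1\).
\end{proof}

\begin{corollary}[Exact criteria under reordering]
\label{cor:orders}
Let \(\h\in\R_{++}^n\).
\begin{enumerate}[(i)]
 \item Every cyclic shift of \(\h\) is \(s\)-composable if and only if \(\h\)
       is balanced, all steps exceed one, and
       \((1+\sum_{i\in I}h_i)\prod_{i\in I}(h_i-1)\geq1\) for every cyclic
       interval \(I\).
 \item Every permutation of \(\h\) is \(s\)-composable if and only if \(\h\) is
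       balanced, all steps exceed one, and its nondecreasing rearrangement
       satisfies \eqref{eq:prefix}.
\end{enumerate}
\end{corollary}

\begin{proof}
For necessity, each step comes first in some ordering, so all steps are below
\(2\). The second part of Lemma~\ref{lem:prefix} then applies to every ordering
in question. Sufficiency follows from Corollary~\ref{cor:schedules}. In (ii) we
use that the left side of \eqref{eq:criterion} increases in each step, so among
sets of \(k\) steps it is least for the \(k\) smallest.
\end{proof}

The reversal of a basic \(s\)-composable schedule is \(s\)-composable
\cite[Proposition~2]{GSW25}. Condition \eqref{eq:admissible} is symmetric under
reversal, so the reversal of every \(s\)-join is an \(s\)-join. For individual
schedules, however, the symmetry fails.

\begin{proposition}[Reversal can fail]
\label{prop:reverse}
The schedule \(\bigl(\frac85,\frac{5\sqrt{15}-9}6,\frac75\bigr)\) is
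\(s\)-composable, but its reversal is not.
\end{proposition}

\begin{proof}
All steps are below \(2\) and \(7/5<\sqrt2\), so Lemma~\ref{lem:prefix}
excludes the reversal. Appendix~\ref{app:example} proves the first assertion.
\end{proof}

\subsection{Strongly convex objectives}

For \(0\leq\mu<1\), the sum of the steps is replaced by the cumulative stepsize
of Zhang and Jiang \cite{ZJ26sc},
\[
 \sigma_{ab}=\sum_{i=a}^{b-1}h_i\prod_{j=a}^{i}(1-\mu h_j)^{-1}.
\]
The terminal inequality below is the one satisfied by their primitive
schedules, which they construct by binary concatenation.

\begin{theorem}[Strongly convex criterion]
\label{thm:strong}
Suppose that \(h_i>1\) and \(\mu h_i<1\) for \(0\leq i<n\), and that
\[
 (1+\sigma_{ab})\prod_{i=a}^{b-1}(h_i-1)\geq1\qquad(0\leq a<b\leq n),
\]
with equality for \((a,b)=(0,n)\). Put \(\sigma=\sigma_{0n}\). For every
\(1\)-smooth \(\mu\)-strongly convex \(f\) with minimizer \(x_\star\),
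\[
 (1+\mu\sigma)\norm{x_n-x_\star}^2
 +2(1-\mu)\sigma\bigl(f(x_n)-f(x_\star)\bigr)
 +\sigma(\sigma+1)\norm{\nabla f(x_n)}^2
 \leq\norm{x_0-x_\star}^2.
\]
Equality holds for \(f(x)=\norm x^2/2\).
\end{theorem}

\begin{proof}
Assume \(x_\star=0\) and \(f(0)=0\). The function
\(\widetilde f=(f-\frac\mu2\norm\cdot^2)/(1-\mu)\) is convex and \(1\)-smooth.
It is the envelope of a function \(\chi\) with minimum \(\chi(0)=0\). Put
\[
 p_i=\nabla\widetilde f(x_i),\qquad v_i=x_i-p_i,\qquad
 \psi_i=\ip{p_i}{v_i}-\chi(v_i)\geq0.
\]
The iteration reads \(v_{i+1}+p_{i+1}=(1-\mu h_i)v_i-(h_i-1)p_i\). Define
\[
 w_i=\prod_{j<i}(1-\mu h_j)^{-1},\qquad r_i=(h_i-1)w_{i+1}.
\]
Then \(R_{ab}=w_a(1+\sigma_{ab})\), so the hypothesis says that \((w,r)\) is
admissible. Also \(w_{i+1}-w_i=\mu(t_{i+1}-t_i)\), \(R=R_{0n}=1+\sigma\), and
\(w_n=1+\mu\sigma\).

Equip \(\R^d\times\R^2\) with the indefinite form
\[
 [(x,\xi,\omega),(x',\xi',\omega')]=\ip x{x'}-\xi\omega'-\xi'\omega,
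\]
and abbreviate \([\mathbf z,\mathbf z]\) to \([\mathbf z]^2\). Set
\(\mathbf x=(x_0,0,1-\mu)\), \(\mathbf g_i=(p_i,\psi_i,-\mu)\), and
\begin{equation}
 \mathbf y_0+\mathbf g_0=\mathbf x,
 \qquad
 \mathbf y_{i+1}+w_{i+1}\mathbf g_{i+1}=\mathbf y_i-r_i\mathbf g_i.
 \label{eq:lift}
\end{equation}
By induction, \(\mathbf y_i=(w_iv_i,\xi_i,w_i)\) with \(\xi_i\leq-w_i\psi_i\).
Define
\[
 G_i=[\mathbf g_i]^2,\qquad \varphi_i=[\mathbf g_i,\mathbf y_i],\qquad
 Y_i=[\mathbf y_i]^2-[\mathbf x]^2.
\]
Squaring \eqref{eq:lift} gives \eqref{eq:Y}. Convexity of \(\chi\) gives
\[
 \varphi_k-[\mathbf g_i,\mathbf y_k]
 =w_k\bigl(\chi(v_k)-\chi(v_i)-\ip{p_i}{v_k-v_i}\bigr)\geq0.
\]
For \(a<b\), the vector \((\mathbf y_a-\mathbf y_b)/(t_b-t_a)\) is a convex
combination of the \(\mathbf g_i\). Hence
\[
 [\mathbf y_b-\mathbf y_k]^2-[\mathbf y_a-\mathbf y_k]^2
 =Y_b-Y_a+2[\mathbf y_a-\mathbf y_b,\mathbf y_k]
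 \leq Y_b-Y_a+2(t_b-t_a)\varphi_k,
\]
which is \eqref{eq:distance}. A difference of two such convex combinations has
last coordinate zero, so the form is nonnegative on it. By
Remark~\ref{rem:indefinite}, \eqref{eq:target} holds. That is,
\([\mathbf y_n+R\mathbf g_n]^2\leq\norm{x_0}^2\).

Write \(g=\nabla f(x_n)=\mu x_n+(1-\mu)p_n\). Then
\[
 \mathbf y_n+R\mathbf g_n=(x_n+\sigma g,\ \xi_n+R\psi_n,\ 1-\mu),
 \qquad \xi_n+R\psi_n\leq(1-\mu)\sigma\psi_n.
\]
Consequently
\(\norm{x_n+\sigma g}^2-2(1-\mu)^2\sigma\psi_n\leq\norm{x_0}^2\). Finally,
\(\psi_n=\ip{p_n}{x_n}-\widetilde f(x_n)-\frac12\norm{p_n}^2\), so
\[
 2(1-\mu)^2\psi_n=2\ip g{x_n}-\norm g^2-\mu\norm{x_n}^2-2(1-\mu)f(x_n).
\]
Substitution proves the inequality. For \(f=\norm\cdot^2/2\), its left side is
\((1+\sigma)^2\prod_i(h_i-1)^2\norm{x_0}^2=\norm{x_0}^2\).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The \(s\)-joins are exactly the solutions of the interval conditions
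\eqref{eq:admissible}. The constant-step theorem of \cite{Zhao26} and the binary
join of \cite{GSW25} are particular solutions, and the argument that covers
them also applies under strong convexity.

For a single schedule in a fixed order, \eqref{eq:criterion} is sufficient but
not necessary, as Proposition~\ref{prop:reverse} shows. We have not described
all individual \(s\)-composable schedules, nor decided whether one outside
\eqref{eq:criterion} can have a better rate than the best basic schedule of the
same length. Both questions remain open.

\section{Disclosure}

This manuscript, including its proofs, was written by an AI system. The
calculations were not checked by software, and the paper has not been refereed.

\appendix
\section{The certificate for the three-step example}
\label{app:example}

We prove that the schedule in Proposition~\ref{prop:reverse} is
\(s\)-composable. View it as four empty pieces, so \(w_i=1\) and
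\(r_i=h_i-1\). Its weight is \(R=(15+5\sqrt{15})/6=5.7274\ldots\), and
\(r=(3/5,R-5,2/5)\). It is balanced because \(R(R-5)=25/6\). The times and
heights are
\[
 t=\bigl(1,\tfrac{13}5,R-\tfrac75,R\bigr),
 \qquad
 W=\bigl(1,\tfrac53,\tfrac25R,R\bigr).
\]
By Lemma~\ref{lem:reduction}, it suffices to prove \(\cL_3(T^2)\leq0\).
Identities \eqref{eq:lines} and \eqref{eq:conserved} are available, since they
do not require admissibility.

For \(a<b\), let
\[
 S_{ab}=(\cL_b-\cL_a)\bigl((T-t_a)(T-t_b)\bigr)
 =Y_b-Y_a+(t_b-t_a)(\varphi_a+\varphi_b).
\]
This is the average of \(\Psi_a(z)-\Psi_b(z)\) over \(z=y_a\) and \(z=y_b\).
The equality case of \eqref{eq:Psi} gives
\[
 S_{ab}=\sum_{i=a}^{b-1}\ \sum_{k\in\{a,b\}}
 \bigl(r_iD_i(y_k)+D_{i+1}(y_k)\bigr)\geq0.
\]
In particular,
\begin{equation}
 S_{12}=r_1D_1(y_2)+D_2(y_1),\qquad
 S_{02}\geq h_1D_1(y_2),\qquad
 S_{13}\geq h_2D_2(y_1).
 \label{eq:S-bounds}
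\end{equation}
Set \(\omega_{03}=0\) and
\begin{align*}
 \omega_{02}&=\frac{t_1^2-W_1^2}{h_0h_1}\in(1.44,1.45),&
 \omega_{01}&=W_1^2-1-\omega_{02}\in(0.33,0.34),\\
 \omega_{13}&=\frac{t_2^2-W_2^2}{h_1h_2}\in(5.57,5.58),&
 \omega_{23}&=W_3^2-1-\omega_{13}\in(26.2,26.3),\\
 &&\omega_{12}&=W_2^2-1-\omega_{02}-\omega_{13}\in(-2.77,-2.76).
\end{align*}
For \(i=0,1,2\), we have
\[
 \sum_{a\leq i<b}\omega_{ab}(T-t_a)(T-t_b)=\ell_{i+1}(T)^2-T^2.
\]
Indeed, both sides have leading coefficient \(W_{i+1}^2-1\) and take the value
\(W_k^2-t_k^2\) at \(t_k\) for \(k=i,i+1\). Apply \(\cL_{i+1}-\cL_i\), sum over
\(i\), and use \eqref{eq:conserved}. Together with \eqref{eq:S-bounds}, this
gives
\[
 -\cL_3(T^2)=\sum_{a<b}\omega_{ab}S_{ab}
 \geq(h_1\omega_{02}+r_1\omega_{12})D_1(y_2)
    +(h_2\omega_{13}+\omega_{12})D_2(y_1).
\]
The two coefficients exceed \(1.72\cdot1.44-0.73\cdot2.77>0\) and
\(1.4\cdot5.57-2.77>0\), respectively. Hence \(\cL_3(T^2)\leq0\), as required.

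\end{document}
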